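\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Optimal Byzantine Error Correction\\ for Analog Lagrange Coded Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded computing over the real and complex numbers is studied in the presence of Byzantine workers. Over a finite field, Lagrange coded computing (LCC) uses Reed--Solomon decoding to correct $a$ wrong results at the price of $2a$ additional workers. In analog LCC (ALCC) the honest results also carry round-off errors, and Soleymani et al.\ left open the design of a decoder that is both efficient and numerically accurate. We give a deterministic polynomial-time decoder that works from exactly the LCC number $n$ of responses. For arbitrary real evaluation and data points, its worst-case error \emph{equals} the minimum over all decoders, and this minimum is the error caused by $2a$ additional stragglers. This holds simultaneously for all symmetric models of the round-off error. For evaluation points on the unit circle, the error is optimal within a factor $\sqrt2$ at data points on the circle. For bounded round-off errors it is optimal within a factor $3n$ at all other data points, which covers ALCC with every choice of its parameters. The decoder solves a sequence of zero-sum games between error-locator polynomials and never identifies the Byzantine workers. We show that finding a consistent set of Byzantine workers is in general NP-hard.
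\end{abstract}

\begin{IEEEkeywords}
Coded computing, analog coding, Byzantine workers, Reed--Solomon codes, numerical stability
\end{IEEEkeywords}

\section{Introduction}

A master node that offloads a computation to remote workers faces three threats. Some workers may straggle, some may collude to learn the data, and some, called \emph{Byzantine}, may return wrong results. Lagrange coded computing (LCC) \cite{lcc} handles all three over a finite field. The results of the workers are evaluations of a polynomial of degree less than some $K$, and hence form a Reed--Solomon codeword. Any $K+2a$ of them, at most $a$ of which are wrong, determine the outcome, and the Berlekamp--Welch algorithm \cite{bw} finds it efficiently. Thus a Byzantine worker costs as much as two stragglers.

Analog LCC (ALCC), introduced by Soleymani, Mahdavifar, and Avestimehr \cite{alcc}, runs this protocol in floating-point arithmetic to avoid the overflows of a finite field. It addresses stragglers and collusion. Byzantine workers are left as an open problem in \cite{alcc}, where the main obstacle is identified as the lack of an efficient and numerically accurate analog Reed--Solomon decoder.

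The difficulty is that every analog result is slightly wrong. Algebraic decoders test whether quantities vanish, whereas a Byzantine worker can choose an error of any magnitude. Moreover, interpolation can amplify round-off errors exponentially even if the only faults are stragglers. The best one can hope for is that a Byzantine worker costs as much as two stragglers \emph{in accuracy as well}. Exhaustive search over the sets of Byzantine workers achieves this in exponential time. The question is whether an efficient decoder must lose more.

\subsection{Our contribution}

We show that over the reals it loses nothing. Let $n=K+2a$ results be received at arbitrary real points, at most $a$ of them altered, and let $\beta\in\R$ be the point at which the polynomial is wanted. In time polynomial in the input size, our decoder returns a number that lies \emph{between the smallest and the largest value at $\beta$ of the polynomials interpolating $K$ of the $n$ results as they were before the alteration} (Theorem~\ref{thm:on}). For $K=1$ this is the familiar property of the median. The statement involves no noise model, no separation of the points, and no condition on the positions or sizes of the errors. It implies that the decoder is exactly minimax optimal for every symmetric set of round-off errors.

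For evaluation points on the unit circle, the same method is optimal within a factor $\sqrt2$ if $|\beta|=1$. ALCC places its data points off the circle, and for this case we give a second decoder that is optimal within a factor $3n$ (Theorem~\ref{thm:off}). The encoder is unchanged, and so is its privacy. Hence, up to $\log_2(3n)$ bits of precision, the accuracy--privacy trade-off of ALCC with $a$ Byzantine workers is its trade-off with $2a$ more stragglers (Corollary~\ref{cor:alcc}).

The main idea is to let two players each choose an error-locator polynomial. The product of the two polynomials defines an estimate, which one player maximizes and the other minimizes. Either player can cancel the Byzantine errors by choosing the true locator, so the value of the game is close to the correct outcome. To make the error optimal, the players must be kept from crowding their roots into the same region. We do this by a dynamic program that certifies lower bounds on the number of errors in every interval of workers.

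We also show that the usual approach of first locating the errors cannot in general be made both efficient and stable, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). As a by-product of the decoder, an $a$-sparse vector can be recovered from $2a$ consecutive noisy Fourier coefficients in polynomial time, with an error in each coordinate within $\sqrt2$ of the minimax error (Corollary~\ref{cor:sr}).

\subsection{Related work}

Error correction with complex Reed--Solomon codes goes back to Wolf \cite{wolf} and Marshall \cite{marshall}. The work closest to ours is by Borah and Harshan \cite{bh}, who adapt such decoders to ALCC. They prove correct decoding at infinite precision, bound the probability of mislocating errors under Gaussian precision noise, and exhibit attacks that exploit this noise. Their guarantees are not worst-case bounds on the error of the outcome. Other codes for adversarial analog errors are studied in \cite{roth,moradi}, and real evaluation points suited to stragglers in \cite{fc}.

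Polynomial regression with outliers is studied in \cite{ak,gz,kkp}. The algorithm of Kane, Karmalkar, and Price \cite{kkp} has constant noise amplification, but it needs the outliers to be a minority in each interval of a partition. This holds for randomly placed outliers and order $K\log K$ samples. For outliers in arbitrary positions, the robust Berlekamp--Welch algorithm of Bouland et al.\ \cite{bfll} uses order $K^2$ equally spaced points and an NP oracle. Siegel's repeated median \cite{siegel} examines all $K$-subsets of the points.

In sparse super-resolution, minimax errors were studied by Donoho \cite{donoho} and by Demanet and Nguyen \cite{dn}, who point out that no polynomial-time algorithm is known to attain them. Efficient near-optimal methods exist for nonnegative signals \cite{mc}, and asymptotically for a fixed number of sources \cite{kdb}. Corollary~\ref{cor:sr} treats complex signals of any sparsity on a finite grid, at the minimum number of measurements.

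We use several known ideas. The converse in Lemma~\ref{lem:converse} is the standard two-point argument, as in \cite{dn}. Lemma~\ref{lem:band} extends Popoviciu's theorem that a divided difference is an average of divided differences on consecutive points \cite{pop}. Our counting of errors under two competing hypotheses is in the spirit of Feng--Rao majority voting \cite{fr}. Lemma~\ref{lem:search} is Megiddo's parametric search \cite{megiddo}. Theorem~\ref{thm:hard} adapts the subset-sum embedding that makes Reed--Solomon decoding hard far beyond half the minimum distance \cite{gv}.

Section~\ref{sec:model} describes the model and proves the converse. Sections~\ref{sec:on} and~\ref{sec:off} present the two decoders and analyze their accuracy. Section~\ref{sec:hard} compares them with error localization, and Section~\ref{sec:end} closes with open problems.

\section{System Model}\label{sec:model}

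Write $[n]=\{1,\dots,n\}$. The master holds matrices $X_1,\dots,X_k$ and wants $f(X_1),\dots,f(X_k)$, where $f$ is a polynomial map of degree $D$. It forms the polynomial $u(z)$ of degree at most $k+t-1$ that takes the value $X_j$ at the \emph{data point} $\beta_j$, for $j\in[k]$, and random values at $t$ further points. Worker $i$ is asked for $f(u(\alpha_i))$. Each entry of $f(u(z))$ is a polynomial of degree less than
\[
K=(k+t-1)D+1 .
\]
The \emph{evaluation points} $\alpha_i$ are arbitrary distinct points of $\Gamma$, which is either the real line or the unit circle. In \cite{alcc} they are the roots of unity.

As in \cite{lcc}, there are $N=K+s+2a$ workers, of which at most $s$ straggle and at most $a$ are Byzantine. The master uses the first $n=K+2a$ responses, which we index by $[n]$. Each entry and each data point is decoded separately, so we fix an entry $p(z)$ and a data point $\beta$. The uncorrupted results are
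\[
c_i=p(\alpha_i)+e_i,\qquad i\in[n],
\]
where $e$ collects the round-off errors of the encoder and the workers. The master receives a vector $y$ that differs from $c$ in at most $a$ positions, and must estimate $p(\beta)$. In the \emph{real case}, $\Gamma=\R$ and $\beta,p,e,y$ are real.

Throughout, $J$ ranges over the $K$-subsets of $[n]$. The value at $\beta$ of the polynomial of degree less than $K$ that interpolates a vector $v$ on $J$ is
\[
P_J(v)=\sum_{i\in J}\ell_{J,i}\,v_i,\qquad
\ell_{J,i}=\prod_{j\in J\setminus\{i\}}\frac{\beta-\alpha_j}{\alpha_i-\alpha_j}.
\]
Suppose that $e$ lies in a set $\mathcal E$ with $\mathcal E=-\mathcal E$, for example a box $|e_i|\le\delta_i$, and let
\[
\Lambda=\sup_{e\in\mathcal E}\max_J|P_J(e)|.
\]
This is the worst-case error of plain interpolation when no worker is Byzantine but $2a$ of the $n$ responses are lost. The worst-case error of a decoder is taken over all $p$ of degree less than $K$, all $e\in\mathcal E$, and all admissible $y$. Thus, as in LCC, the decoder knows nothing about $p$ except its degree. The next lemma shows that no decoder, however slow, improves on $\Lambda$.

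\begin{lemma}\label{lem:converse}
Every decoder has worst-case error at least $\Lambda$.
\end{lemma}
\begin{proof}
Fix $e\in\mathcal E$ and $J$. Let $q$ interpolate $e$ on $J$, and put $g_i=q(\alpha_i)-e_i$, so that $g$ vanishes on $J$. Split $[n]\setminus J$ into two sets of size $a$. Let $y$ equal $g$ on the first, $-g$ on the second, and $0$ on $J$. Then $y$ can arise from the polynomial $q$ with round-off $-e$, and also from $-q$ with round-off $e$. The correct outcomes are $P_J(e)$ and $-P_J(e)$, so the error is at least $|P_J(e)|$ in one of the two cases.
\end{proof}

It is convenient to move $\beta$ to infinity. For distinct points $x_1,\dots,x_n$, the divided difference
\[
v[J]=\sum_{i\in J}\frac{v_i}{\prod_{j\in J\setminus\{i\}}(x_i-x_j)}
\]
is the coefficient of $x^{K-1}$ in the interpolant of $v$ on $J$.

\begin{lemma}\label{lem:mobius}
Suppose that $\beta$ is not an evaluation point. One can compute distinct points $x_i$ and nonzero factors $\omega_i$ such that $P_J(v)=\tilde v[J]$ for all $v$ and $J$, where $\tilde v_i=\omega_iv_i$. Evaluations of polynomials of degree less than $K$ are mapped to such evaluations. The $x_i$ are real if $\beta\in\Gamma$ and lie on the unit circle otherwise.
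\end{lemma}
\begin{proof}
Consider a substitution $x=\kappa+\kappa'/(z-\beta)$ with $\kappa'\neq0$. If $\deg q<K$, then $(x-\kappa)^{K-1}q(z)$ is a polynomial in $x$ of degree less than $K$ whose coefficient of $x^{K-1}$ is $q(\beta)$. So we let $x_i$ be the image of $\alpha_i$ and put $\omega_i=(x_i-\kappa)^{K-1}$. For $\Gamma=\R$, take $x=1/(z-\beta)$ if $\beta$ is real and $x=(z-\bar\beta)/(z-\beta)$ otherwise. For the circle, take $x=\sqrt{-1}\,(\beta+z)/(\beta-z)$ if $|\beta|=1$ and $x=(1-\bar\beta z)/(z-\beta)$ otherwise.
\end{proof}

For $S\subseteq[n]$ with $|S|\ge K$ and a monic polynomial $G$ of degree $|S|-K$, define
\[
\langle G,v\rangle_S=\sum_{i\in S}\frac{G(x_i)\,v_i}{\prod_{j\in S\setminus\{i\}}(x_i-x_j)} .
\]
The \emph{locator polynomial} of a multiset $Z$ of indices is $Q_Z(x)=\prod_{j\in Z}(x-x_j)$. For $J\subseteq S$ we have $\langle Q_{S\setminus J},v\rangle_S=v[J]$.

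\begin{remark}\label{rem:bits}
Running times refer to inputs with rational real and imaginary parts, such as floating-point numbers. The master uses exact rational arithmetic, so linear programs are solved in polynomial time. Irrational points, such as roots of unity, are replaced by rational points accurate to $b$ bits, chosen on $\Gamma$ if the original points are on $\Gamma$. For given points and given $p$ and $e$, this changes the error bounds by $O(2^{-b})$, and the running time is polynomial in $b$.
\end{remark}

\section{Accuracy Analysis for Data Points on $\Gamma$}\label{sec:on}

By Lemma~\ref{lem:mobius}, the main task is to estimate a divided difference on real points $x_1<\dots<x_n$. All quantities in the first two subsections are real.

\subsection{Convex hulls of locator polynomials}

There are exponentially many locator polynomials. We first show that the families we need lie in the convex hull of a few of their members.

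\begin{lemma}\label{lem:hull}
Let $L_1\le\dots\le L_m$ and $U_1\le\dots\le U_m$, with $L_{r+1}\le U_r$ for $r<m$. If $L_r\le\xi_r\le U_r$ for all $r$, then $\prod_r(x-\xi_r)$ is a convex combination of the polynomials
\[
V_h=\prod_{r\le h}(x-L_r)\prod_{r>h}(x-U_r),\qquad h=0,\dots,m .
\]
\end{lemma}
\begin{proof}
Assume first that the inequalities in the first sentence are strict. The product is affine in each $\xi_r$. It therefore lies in the convex hull $\Pi$ of the $2^m$ products with $\xi_r\in\{L_r,U_r\}$. If one of these is not a $V_h$, then it has $\xi_r=U_r$ and $\xi_{r+1}=L_{r+1}$ for some $r$. Since $L_r<L_{r+1}<U_r<U_{r+1}$, there are $\sigma,\tau\in(0,1)$ with $U_r=\sigma L_r+(1-\sigma)U_{r+1}$ and $L_{r+1}=\tau L_r+(1-\tau)U_r$. Hence
\begin{align*}
(x-U_r)(x-L_{r+1})={}&\sigma(x-L_r)(x-L_{r+1})+(1-\sigma)\tau(x-L_r)(x-U_{r+1})\\
&+(1-\sigma)(1-\tau)(x-U_r)(x-U_{r+1}).
\end{align*}
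Multiplying by the remaining factors expresses the product as a convex combination of three other points of $\Pi$. So every extreme point of $\Pi$ is one of the $V_h$, which proves the claim.

In general, replace $L_r$ by $L_r-(m+1-r)\eta$ and $U_r$ by $U_r+r\eta$. Then let $\eta\downarrow0$ along a sequence on which the weights of the convex combination converge.
\end{proof}

Consider an interval $I$ of indices, relabeled as $\{1,\dots,w\}$. For a multiset $Z$ in $I$, let $Z(j)$ be the number of its elements that are at most $j$. A \emph{band} of order $m$ is a pair $\lambda\le\mu$ of nondecreasing integer functions on $\{0,\dots,w\}$, both equal to $0$ at $0$ and to $m$ at $w$. We say that $Z$ \emph{lies in} the band if $\lambda(j)\le Z(j)\le\mu(j)$ for all $j$. The band is \emph{wide} if $\mu(j)>\lambda(j)$ whenever $0<\lambda(j)<m$.

\begin{lemma}\label{lem:band}
(i) For a wide band of order $m$, one can compute multisets $Z_0,\dots,Z_m$ that lie in it, called its \emph{corners}, such that $Q_Z$ is a convex combination of $Q_{Z_0},\dots,Q_{Z_m}$ for every $Z$ in the band.

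(ii) Let $Z$ have $w-K$ elements and satisfy $j-K\le Z(j)\le j$ for $0\le j\le w$. Then $\langle Q_Z,v\rangle_I$ is a convex combination of the numbers $v[J]$ with $J\subseteq I$.
\end{lemma}
\begin{proof}
List $Z$ as $z_1\le z_2\le\cdots$, so that $Z(j)\ge r$ if and only if $z_r\le j$.

(i) For $r\in[m]$, put $l_r=\min\{j:\mu(j)\ge r\}$ and $u_r=\min\{j:\lambda(j)\ge r\}$. Both sequences are nondecreasing and $l_r\le u_r$. A multiset of size $m$ lies in the band if and only if $l_r\le z_r\le u_r$ for all $r$. In particular $Z_h=\{l_1,\dots,l_h,u_{h+1},\dots,u_m\}$ lies in it. For $r<m$ we have $\lambda(u_r)\ge r$, so $\mu(u_r)\ge r+1$, either by wideness or because $\lambda(u_r)=m$. Thus $l_{r+1}\le u_r$, and Lemma~\ref{lem:hull} applies with $L_r=x_{l_r}$ and $U_r=x_{u_r}$.

(ii) The hypothesis gives $r\le z_r\le r+K$. Apply Lemma~\ref{lem:hull} with $L_r=x_r$ and $U_r=x_{r+K}$. Then $V_h=Q_{I\setminus J}$ for $J=\{h+1,\dots,h+K\}$, and $\langle V_h,v\rangle_I=v[J]$.
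\end{proof}

\subsection{Certifying the number of errors}

Fix the received vector $y$ and a threshold $\theta\in\R$. A \emph{candidate} is a vector $c$ whose \emph{error set} $E=\{i:c_i\neq y_i\}$ has size at most $a$. It is \emph{high} if $c[J]>\theta$ for all $J$, and \emph{low} if $c[J]<\theta$ for all $J$. We want to rule out one of the two kinds.

A \emph{certificate} for $S\subseteq[n]$ is a pair of nonnegative integers $(m^+(S),m^-(S))$ such that $|E\cap S|\ge m^+(S)$ for every high candidate and $|E\cap S|\ge m^-(S)$ for every low candidate. A certificate for $S$ is also one for any superset of $S$. The next lemma is the core of the decoder. It holds for any number $n$ of points.

\begin{lemma}\label{lem:cert}
In polynomial time one can compute a certificate for every interval $I$ such that
\begin{equation}\label{eq:sum}
m^+(I)+m^-(I)=\max\{|I|-K+1,\,0\}.
\end{equation}
The computation solves at most one matrix game for each interval with $|I|\ge K$. It uses $\theta$ only to check whether the value of each game is at most $\theta$.
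\end{lemma}
\begin{proof}
We use induction on $|I|$. For $|I|<K$ take $(0,0)$. Otherwise write $I=\{1,\dots,w\}$, and let $(m^+,m^-)$ be the certificate for $\{1,\dots,w-1\}$. It is a certificate for $I$ with $m^++m^-=w-K$. Consider the statements
\begin{itemize}
\item[$(T^+)$] some high candidate has $|E\cap I|=m^+$;
\item[$(T^-)$] some low candidate has $|E\cap I|=m^-$.
\end{itemize}
It suffices to refute one of them, since the corresponding number can then be increased by one.

\emph{Step 1: two bands.} For $0<j<w$, define
\[
\lambda^\pm(j)=\max_{1\le i\le j}m^\pm(\{1,\dots,i\}),\qquad
\mu^\pm(j)=m^\pm-\max_{j\le i<w}m^\pm(\{i+1,\dots,w\}).
\]
Give both functions the value $0$ at $0$ and $m^\pm$ at $w$. If $(T^\pm)$ holds, then $Z=E\cap I$ satisfies $\lambda^\pm(j)\le Z(j)\le\mu^\pm(j)$. So if $\lambda^\pm(j)>\mu^\pm(j)$ for some $j$ and some sign, we are done. Otherwise $(\lambda^+,\mu^+)$ and $(\lambda^-,\mu^-)$ are bands. By \eqref{eq:sum} for the prefix $\{1,\dots,j\}$ and the suffix $\{j+1,\dots,w\}$,
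\begin{equation}\label{eq:slack}
\lambda^+(j)+\lambda^-(j)\ge j-K+1,\qquad \mu^+(j)+\mu^-(j)\le j-1\qquad(0<j<w).
\end{equation}

\emph{Step 2: widening.} For $0<j<w$, replace $\mu^+(j)$ by $\min\{\mu^+(j)+1,m^+\}$ and $\lambda^-(j)$ by $\max\{\lambda^-(j)-1,0\}$. This enlarges both bands and makes both wide. Each inequality in \eqref{eq:slack} loses at most one. So if $Z^+$ and $Z^-$ lie in the respective new bands, then
\begin{equation}\label{eq:fit}
j-K\le Z^+(j)+Z^-(j)\le j\qquad(0\le j\le w),
\end{equation}
and Lemma~\ref{lem:band}(ii) applies to $Q_{Z^+}Q_{Z^-}$.

\emph{Step 3: the game.} Let $Z^+_g$ and $Z^-_h$ be the corners of the new bands, and let $\mathcal Q^\pm$ be the convex hulls of their locator polynomials. Let $\nu$ be the value of the matrix game with entries $\langle Q_{Z^+_g}Q_{Z^-_h},y\rangle_I$, in which the player choosing $g$ maximizes. It is found by linear programming. By the minimax theorem, there are $Q^+\in\mathcal Q^+$ and $Q^-\in\mathcal Q^-$ with
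\[
\langle Q\,Q^-,y\rangle_I\le\nu\ \ \text{for all }Q\in\mathcal Q^+,\qquad
\langle Q^+Q,y\rangle_I\ge\nu\ \ \text{for all }Q\in\mathcal Q^- .
\]
Suppose that $(T^+)$ holds for a candidate $c$, and let $Z=E\cap I$. By Lemma~\ref{lem:band}(i), $Q_Z\in\mathcal Q^+$. Since $Q_Z$ vanishes wherever $y$ and $c$ differ in $I$,
\[
\nu\ge\langle Q_ZQ^-,y\rangle_I=\langle Q_ZQ^-,c\rangle_I .
\]
The right side is a convex combination of the numbers $\langle Q_ZQ_{Z_h^-},c\rangle_I$. By \eqref{eq:fit}, each of these is a convex combination of numbers $c[J]$, all of which exceed $\theta$. Thus $(T^+)$ implies $\nu>\theta$. In the same way, using $Q^+$, statement $(T^-)$ implies $\nu<\theta$. So we increase $m^+$ if $\nu\le\theta$, and $m^-$ otherwise.
\end{proof}

\begin{example}
Let $K=3$, $a=1$, $x_i=i$, and $y=(0,0,-2,0,0)$, which is the zero polynomial with one error. The divided differences on consecutive triples are $-1,2,-1$, so their median is wrong. Let $-1\le\theta<2$. For $I=[5]$ the procedure starts from $(m^+,m^-)=(1,1)$. Step~1 places the error of a high candidate at $3$, and that of a low candidate in $\{2,3,4\}$. After widening, the corners are $\{1\},\{3\}$ and $\{2\},\{5\}$. The game has the matrix $\bigl(\begin{smallmatrix}-1&2\\0&0\end{smallmatrix}\bigr)$, whose value is the correct answer $0$.
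\end{example}

\subsection{The decoder and its optimality}

The following lemma turns a threshold test into an exact estimate.

\begin{lemma}\label{lem:search}
Let $\theta_-,\theta_+$ be unknown, and let $R>0$ satisfy $-R<\theta_-$ and $\theta_+<R$. Suppose that a deterministic test returns, for any $\theta$, a true one of the two assertions ``$\theta\ge\theta_-$'' and ``$\theta\le\theta_+$''. Suppose that it accesses $\theta$ only through at most $T$ comparisons of the form $\nu\le\theta$. Then $T+1$ runs of the test yield a number in $[\theta_-,\theta_+]$.
\end{lemma}
\begin{proof}
We maintain $\theta_0<\theta_1$ with $\theta_0\le\theta_+$ and $\theta_1\ge\theta_-$. Since one of the two assertions holds for every $\theta$, we can start with $\theta_0=-R$ and $\theta_1=R$. Simulate the test for all $\theta\in(\theta_0,\theta_1)$ at once. Whenever it compares $\theta$ with some $\nu\in(\theta_0,\theta_1)$, run the test separately at $\nu$, and replace $\theta_0$ or $\theta_1$ by $\nu$ according to the answer. The comparison then has the same result throughout the new open interval, and the simulation continues.

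At the end, one assertion holds for all $\theta\in(\theta_0,\theta_1)$. If it is $\theta\le\theta_+$, then $\theta_1\le\theta_+$ and we output $\theta_1$. Otherwise $\theta_0\ge\theta_-$ and we output $\theta_0$.
\end{proof}

We now return to the original points $\alpha_i$ and state the main result.

\begin{theorem}\label{thm:on}
Let $n=K+2a$ and $\beta\in\Gamma$. There is a deterministic polynomial-time decoder whose output $\hat p$ satisfies
\begin{equation}\label{eq:median}
\min_J\re P_J(c)\ \le\ \re\hat p\ \le\ \max_J\re P_J(c)
\end{equation}
for every $c$ that differs from $y$ in at most $a$ positions, and likewise for the imaginary parts. In the real case,
\[
|\hat p-p(\beta)|\le\max_J|P_J(e)|,
\]
and the worst-case error is exactly the optimum $\Lambda$, for every symmetric $\mathcal E$. In the complex case it is at most $\sqrt2\,\Lambda$. The decoder does not depend on $\mathcal E$.
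\end{theorem}
\begin{proof}
Suppose first that $\beta$ is not an evaluation point. Apply Lemma~\ref{lem:mobius} and sort the real points $x_i$. Then $\re P_J(c)=(\re\tilde c)[J]$, and $\re\tilde c$ differs from $\re\tilde y$ in at most $a$ positions. The same holds for the imaginary parts. It therefore suffices, for real $y$, to find a number between
\[
\theta_-=\sup_c\min_Jc[J]\qquad\text{and}\qquad\theta_+=\inf_c\max_Jc[J],
\]
where $c$ ranges over the candidates.

Given $\theta$, Lemma~\ref{lem:cert} provides a certificate for $[n]$ with $m^++m^-=2a+1$. If $m^+>a$, there is no high candidate, so $\theta\ge\theta_-$. Otherwise $m^->a$, there is no low candidate, and $\theta\le\theta_+$. Since $y$ is itself a candidate, Lemma~\ref{lem:search} applies with any $R>\max_J|y[J]|$. Such an $R$ is computed from $\max_i|y_i|$ and the smallest gap between the points. There are $T=(a+1)(2a+1)$ intervals of size at least $K$, so at most $T(T+1)$ games are solved. Each has at most $2a+1$ rows and columns. Its entries are computed directly from the $x_i$ and $y_i$ and have polynomial bit size.

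Now suppose that $\beta$ is an evaluation point, say $\alpha_n$. Define high and low candidates, and $\theta_\pm$, through the numbers $\re P_J(c)$. Lemmas~\ref{lem:mobius} and~\ref{lem:cert}, applied to the other $n-1$ points, give a certificate for $[n-1]$ with $m^++m^-=2a$. For $J\ni n$ we have $P_J(c)=c_n$. So if $\re y_n\le\theta$, every high candidate has an error at $n$, and otherwise every low candidate does. This raises the sum to $2a+1$ with one more comparison, and the argument continues as before.

Finally, $P_J(c)=p(\beta)+P_J(e)$ for the true uncorrupted vector $c$. The error bounds follow from \eqref{eq:median}, and optimality follows from Lemma~\ref{lem:converse}.
\end{proof}

\begin{remark}
The vector $c$ in \eqref{eq:median} need not be close to a polynomial. If $c_i=\varphi(\alpha_i)$ for a real function $\varphi$, the error in estimating $\varphi(\beta)$ is at most the largest Lagrange interpolation remainder over the sets $J$. So the decoder also applies when $f$ is not a polynomial.
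\end{remark}

Theorem~\ref{thm:on} has the following consequence for super-resolution. Let $n>2a$, and let $\Phi$ consist of $2a$ consecutive rows of the unitary $n\times n$ discrete Fourier matrix.

\begin{corollary}\label{cor:sr}
Let $v\in\C^n$ have at most $a$ nonzero entries, and let $\eta$ range over a symmetric set. From $\Phi v+\eta$, each $v_j$ can be estimated in polynomial time, in the sense of Remark~\ref{rem:bits}, with worst-case error at most $\sqrt2$ times the minimum over all estimators.
\end{corollary}
\begin{proof}
After multiplying the coordinates of $v$ by suitable phases, $\ker\Phi$ consists of the evaluations of polynomials of degree less than $K=n-2a$ at the $n$-th roots of unity $\alpha_i$. Put $y=\Phi^*(\Phi v+\eta)$ and $c=y-v$, so that $\Phi c=\eta$. Apply Theorem~\ref{thm:on} with $\beta=\alpha_j$ and output $y_j-\hat p$. The error is $c_j-\hat p$.

Let $g^J$ be $c$ minus the evaluations of its interpolant on $J$. This is the unique vector that vanishes on $J$ and satisfies $\Phi g^J=\eta$. By \eqref{eq:median}, the error has modulus at most $\sqrt2\max_J|g^J_j|$. Conversely, write $g^J=g'+g''$, where $g'$ and $g''$ are $a$-sparse. The signals $2g'$ and $-2g''$, with noise $-\eta$ and $\eta$ respectively, give the same observation. So every estimator errs by at least $|g_j^J|$ on one of them.
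\end{proof}

\section{Accuracy Analysis for Data Points off $\Gamma$}\label{sec:off}

We now let $\beta\notin\Gamma$, as in \cite{alcc}. Define
\[
\|e\|_*=\sum_{i=1}^n|e_i|\max_{J\ni i}|\ell_{J,i}| .
\]
If $\mathcal E$ is closed under setting coordinates to zero, as boxes and Euclidean balls are, then each term is at most $\Lambda$. Hence $\|e\|_*\le n\Lambda$ for $e\in\mathcal E$.

Apply Lemma~\ref{lem:mobius}, and keep the names $y,e,p$ for the transformed objects. The points $x_i$ lie on the unit circle, and the wanted value is the coefficient $p_*$ of $x^{K-1}$ in $p$. Moreover,
\[
\|e\|_*=\sum_iA_i|e_i|,\qquad A_i=\max_{J\ni i}\prod_{j\in J\setminus\{i\}}|x_i-x_j|^{-1}.
\]
Lemma~\ref{lem:hull} is no longer available, so we control locator polynomials through their moduli. Let $B(i,\rho)=\{j:|x_i-x_j|\le\rho\}$. All distances are at most $2$, so every $Z\subseteq[n]$ satisfies
\begin{equation}\label{eq:layer}
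|Q_Z(x_i)|=2^{|Z|}\exp\Bigl(-\int_0^2|Z\cap B(i,\rho)|\,\frac{d\rho}\rho\Bigr),
\end{equation}
with both sides zero if $i\in Z$. Taking for $Z$ the $K-1$ nearest neighbors of $x_i$ gives
\begin{equation}\label{eq:A}
A_i=2^{1-K}\exp\int_0^2\bigl(\min\{|B(i,\rho)|,K\}-1\bigr)\frac{d\rho}\rho .
\end{equation}

In this section, a \emph{candidate} is a pair $(p,e)$ with $\deg p<K$ whose error set $E=\{i:y_i\ne p(x_i)+e_i\}$ has size at most $a$. It is \emph{high} if $\re p_*-2\|e\|_*>\theta$, and \emph{low} if $\re p_*+2\|e\|_*<\theta$. Certificates are defined as before. The \emph{deficiency} of a certificate for $S$ is $|S|-m^+(S)-m^-(S)$. The next lemma shows when it can be lowered.

\begin{lemma}\label{lem:step}
Let $S$ have a certificate $(m^+,m^-)$ of deficiency $K+H$, where $H\ge0$. Suppose that for each $i\in S$ and $\rho\in(0,2]$ we have a certificate for $S\cap B(i,\rho)$ whose deficiency satisfies
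\begin{equation}\label{eq:def}
d(i,\rho)\le\min\{|B(i,\rho)|,K\}+\begin{cases}0,&\rho\le\sqrt2,\\ 2H,&\rho>\sqrt2.\end{cases}
\end{equation}
Suppose that this certificate changes with $\rho$ only at $\sqrt2$ and at the distances $|x_i-x_j|$. Then a certificate for $S$ of deficiency $K+H-1$ can be found in polynomial time, with at most one comparison with $\theta$.
\end{lemma}
\begin{proof}
As before, it suffices to refute $(T^+)$ or $(T^-)$, now with $S$ in place of $I$. Denote the given certificates by $m^\pm(i,\rho)$, and put
\[
M_i^\pm=2^{m^\pm}\exp\Bigl(-\int_0^2m^\pm(i,\rho)\frac{d\rho}\rho\Bigr).
\]
If $(T^\pm)$ holds, then \eqref{eq:layer} gives $|Q_{E\cap S}(x_i)|\le M^\pm_i$ for $i\in S$. Applying \eqref{eq:layer} to $S\setminus\{i\}$, and then using \eqref{eq:def} and \eqref{eq:A}, we obtain
\begin{equation}\label{eq:key}
\frac{M_i^+M_i^-}{\prod_{j\in S\setminus\{i\}}|x_i-x_j|}
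=2^{1-K-H}\exp\int_0^2\bigl(d(i,\rho)-1\bigr)\frac{d\rho}\rho
\le A_i\,2^{-H}\Bigl(\frac2{\sqrt2}\Bigr)^{2H}=A_i .
\end{equation}

The numbers $(M_i^\pm)^2$ are rational and have polynomial bit size. Choose rationals $\hat M_i^\pm\in[M_i^\pm,\sqrt2M_i^\pm]$ of polynomial bit size. Let $\mathcal Q^\pm$ be the set of monic complex polynomials $Q$ of degree $m^\pm$ with
\[
|\re Q(x_i)|\le\hat M_i^\pm,\qquad|\im Q(x_i)|\le\hat M_i^\pm\qquad(i\in S).
\]
This is a bounded polytope, since $|S|>m^\pm$. Its members satisfy $|Q(x_i)|\le2M_i^\pm$. If it is empty, then $(T^\pm)$ is false and we are done. If both polytopes are nonempty, linear programming gives the value
\[
\nu=\max_{Q^+\in\mathcal Q^+}\ \min_{Q^-\in\mathcal Q^-}\re\langle x^HQ^+Q^-,y\rangle_S .
\]
The payoff is affine in each argument, so the minimax theorem applies.

Suppose that $(T^+)$ holds for $(p,e)$, and let $Q^-$ be an optimal strategy of the minimizer. The polynomial $G=x^HQ_{E\cap S}Q^-$ is monic of degree $|S|-K$ and vanishes at the errors in $S$. The divided difference of $Gp$ on $S$ is its coefficient of $x^{|S|-1}$, which is $p_*$. Therefore $\langle G,y\rangle_S=p_*+\langle G,e\rangle_S$. Since $|x_i|=1$, we have $|G(x_i)|\le2M_i^+M_i^-$, and \eqref{eq:key} gives $|\langle G,e\rangle_S|\le2\|e\|_*$. As $Q_{E\cap S}\in\mathcal Q^+$, it follows that
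\[
\nu\ge\re\langle G,y\rangle_S\ge\re p_*-2\|e\|_*>\theta .
\]
Symmetrically, $(T^-)$ implies $\nu<\theta$. So we increase $m^+$ if $\nu\le\theta$, and $m^-$ otherwise.
\end{proof}

Repeated intersection with the sets $B(i,\rho)$ can generate exponentially many subsets of $[n]$. The allowance $2H$ in \eqref{eq:def} lets us work with polynomially many.

\begin{theorem}\label{thm:off}
Let $n=K+2a$ and $\beta\notin\Gamma$. There is a deterministic polynomial-time decoder, independent of $\mathcal E$, with
\[
|\hat p-p(\beta)|\le3\|e\|_* .
\]
If $\mathcal E$ is closed under setting coordinates to zero, its worst-case error is at most $3n\Lambda$.
\end{theorem}
\begin{proof}
An \emph{arc} is the set of indices of the points in a closed arc of the circle; we include $\emptyset$ and $[n]$. It is \emph{short} if the closed arc can be chosen with length at most $\pi$. Each $B(i,\rho)$ is an arc, and it is short if $\rho\le\sqrt2$. Fix $\theta$.

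\emph{Phase 1.} Let $\mathcal S$ be the family of the $O(n^4)$ sets $I\cap C$, where $I$ is an arc and $C$ is a short arc. Let $S=I\cap C$ and $i\in S$. Distances from $x_i$ increase along $C$ in both directions, so $C\cap B(i,\rho)$ is a short arc and $S\cap B(i,\rho)\in\mathcal S$. Deleting the first element of $S$ along $C$ also leaves a member of $\mathcal S$.

By induction on $|S|$, we give each $S\in\mathcal S$ a certificate of deficiency $\min\{|S|,K-1\}$. For $|S|<K$ take $(0,0)$. Otherwise, the certificate for $S$ without its first element is a certificate for $S$ of deficiency $K$. Use it when $S\cap B(i,\rho)=S$, and use the induction hypothesis when this intersection is smaller. Then \eqref{eq:def} holds with $H=0$, and Lemma~\ref{lem:step} completes the induction.

\emph{Phase 2.} Keep a separate table of certificates for all arcs, initially $(0,0)$, and let $d(I)$ be the current deficiency of the arc $I$. While some deficiency is at least $K$, choose an arc $I$ of largest deficiency, and write $d(I)=K+H$. For $i\in I$ and $B=B(i,\rho)$, we obtain a certificate for $I\cap B$ that satisfies \eqref{eq:def} from the first case below that applies.
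\begin{enumerate}
\item If $\rho\le\sqrt2$, then $I\cap B\in\mathcal S$, and we use Phase~1.
\item If $|B|<K$, we use $(0,0)$.
\item If $I\cap B$ is an arc, its entry in the table has deficiency at most $K+H$.
\item Otherwise $I\cup B=[n]$, since two arcs that both miss some index intersect in an arc. Every candidate satisfies $|E\cap I\cap B|\ge|E\cap I|+|E\cap B|-a$. So the numbers $\max\{m^\pm(I)+m^\pm(B)-a,\,0\}$ form a certificate. Since $|I\cap B|=|I|+|B|-n$, its deficiency is at most
\[
d(I)+d(B)-n+2a=d(I)+d(B)-K\le K+2H .
\]
\end{enumerate}
Lemma~\ref{lem:step} now lowers $d(I)$ by one. After $O(n^3)$ such steps, all deficiencies are less than $K$. In particular $m^+([n])+m^-([n])\ge2a+1$.

Thus we can rule out the high candidates or the low ones. This is a test as in Lemma~\ref{lem:search} for
\[
\theta_-=\sup\,(\re p_*-2\|e\|_*),\qquad\theta_+=\inf\,(\re p_*+2\|e\|_*),
\]
where the supremum and infimum are over all candidates. Since $(0,y)$ is a candidate, any $R>2\|y\|_*$ can be used. The resulting number is within $2\|e\|_*$ of $\re p_*$ for the true $(p,e)$. Running the procedure on $-\sqrt{-1}\,y$ gives the imaginary part. The total error is at most $2\sqrt2\,\|e\|_*\le3\|e\|_*$.
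\end{proof}

We can now state the result for the protocol of \cite{alcc}, with all $N$ workers.

\begin{corollary}\label{cor:alcc}
Consider ALCC with any data points, with $N=(k+t-1)D+1+s+2a$ workers, and with round-off errors bounded by $|e_i|\le\delta_i$. Let $\Delta$ be the worst-case error of interpolation, in a given entry of $f(X_j)$, with $s+2a$ stragglers and no Byzantine workers. With $s$ stragglers and $a$ Byzantine workers, every decoder has worst-case error at least $\Delta$, and a polynomial-time decoder achieves $3(N-s)\Delta$. If $|\beta_j|=1$, it achieves $\sqrt2\,\Delta$.
\end{corollary}
\begin{proof}
The number $\Delta$ is the maximum of $\Lambda$ over the sets of $n=N-s$ responding workers. Apply Lemma~\ref{lem:converse} to a maximizing set, and Theorem~\ref{thm:on} or Theorem~\ref{thm:off} to every set.
\end{proof}

\section{Comparison with Error Localization}\label{sec:hard}

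Decoders such as those in \cite{bh} first locate the wrong results and then remove their effect. A numerically stable version of the first step should return $a$ workers whose removal leaves results that are nearly consistent. Without round-off, the Berlekamp--Welch algorithm does this. The following theorem shows that with round-off the task is hard, even if the tolerance may be exceeded by an exponential factor.

\begin{theorem}\label{thm:hard}
Fix an integer $b\ge1$. Consider inputs consisting of $K$ and $a$, of $n=K+2a$ distinct rational points with rational values $y_i$, and of $\delta>0$, such that some polynomial of degree less than $K$ is within $\delta$ of $y$ at all but $a$ points. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds $a$ points outside which some polynomial of degree less than $K$ is within $2^{n^b}\delta$ of $y$.
\end{theorem}
\begin{proof}
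Given distinct positive integers $z_1,\dots,z_q\le W$, an integer $K$ with $1\le K\le q-2$, and an integer $\tau$, it is NP-complete to decide whether $K$ of the $z_i$ sum to $\tau$. This follows from exact cover by $3$-sets \cite{gj}, by reading incidence vectors as integers in base $q+1$.

Put $a=q-K$, and take the $n=q+a$ points $z_1,\dots,z_q,\eta,2\eta,\dots,a\eta$. Let $y$ consist of the values of $g(x)=x^{K+1}-\tau x^K$. Put $\delta=a\eta W^K$ and $\delta'=2^{n^b}\delta$. Choose a rational $\eta>0$ of polynomial bit size with $(K+2)2^K\delta'\le1/4$. In particular $a\eta\le1/4$.

Suppose that a $K$-subset $F$ has sum $\tau$. Then $x\prod_{i\in F}(x-z_i)$ differs from $g$ by a polynomial of degree less than $K$. It vanishes on $F$ and has modulus at most $\delta$ at the $a$ small points. So the input satisfies the promise.

The algorithm then leaves $q$ points on which some polynomial $h$ with $\deg(h-g)<K$ satisfies $|h|\le\delta'$. At least $q-a=K$ of them are integers. If $K+2$ of them were integers, the divided difference of $h$ on those would equal $1$ and be at most $(K+2)\delta'$, which is impossible. Since $q\ge K+2$, some small point $\xi$ remains. Take $\xi$ and any $K$ remaining integers, with sum $\sigma$. These $K+1$ points are at least $1/2$ apart, and the divided difference of $h$ on them is $\sigma+\xi-\tau$. Hence
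\[
|\sigma+\xi-\tau|\le(K+1)2^K\delta'\le1/4,
\]
which forces $\sigma=\tau$. So we can decide the subset-sum instance by running the algorithm for its allotted time and checking the sum of $K$ remaining integers.
\end{proof}

\begin{remark}
The reduction uses tightly clustered points, so it does not show hardness for the roots of unity. It shows that on the class of inputs covered by Theorem~\ref{thm:on}, decoding with optimal accuracy is easier than finding a consistent set of Byzantine workers, unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\section{Conclusion}\label{sec:end}

We have given polynomial-time decoders for analog Reed--Solomon codes that correct errors up to half the minimum distance in the presence of round-off. Their worst-case error is exactly optimal over the reals. For evaluation points on a circle it is optimal within a factor $\sqrt2$ or $3n$, depending on the position of the data point. Hence ALCC tolerates Byzantine workers with the same number of workers as LCC, and each of them costs essentially the accuracy of two stragglers.

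Several questions remain. Our optimality statements concern exactly $K+2a$ responses, which is the worst case of the protocol. When more responses arrive a smaller error may be possible, and we do not know how to attain the optimum efficiently. We also do not know whether the factor $3n$ can be made constant, or whether the results extend to evaluation points that do not lie on a line or a circle. Finally, the decoders solve many linear programs in exact arithmetic for each entry of the outcome, and we have not evaluated them experimentally. A fast floating-point version would be of practical interest.

\begin{thebibliography}{99}
\bibitem{lcc} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{bw} L. R. Welch and E. R. Berlekamp, ``Error correction for algebraic block codes,'' U.S. Patent 4,633,470, 1986.
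\bibitem{alcc} M. Soleymani, H. Mahdavifar, and A. S. Avestimehr, ``Analog Lagrange coded computing,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2021; arXiv:2008.08565.
\bibitem{wolf} J. K. Wolf, ``Redundancy, the discrete Fourier transform, and impulse noise cancellation,'' \emph{IEEE Trans. Commun.}, 1983.
\bibitem{marshall} T. G. Marshall, ``Coding of real-number sequences for error correction: A digital signal processing problem,'' \emph{IEEE J. Sel. Areas Commun.}, 1984.
\bibitem{bh} R. Borah and J. Harshan, ``Robust analog Lagrange coded computing: Theory and algorithms via discrete Fourier transforms,'' arXiv:2510.20379.
\bibitem{roth} R. M. Roth, ``Analog error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{moradi} P. Moradi, H. Akbarinodehi, and M. A. Maddah-Ali, ``Learning-theoretic foundation for general coded computing: The adversarial setting,'' arXiv:2610.27440.
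\bibitem{fc} M. Fahim and V. R. Cadambe, ``Numerically stable polynomially coded computing,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{ak} S. Arora and S. Khot, ``Fitting algebraic curves to noisy data,'' \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem{gz} V. Guruswami and D. Zuckerman, ``Robust Fourier and polynomial curve fitting,'' in \emph{Proc. FOCS}, 2016.
\bibitem{kkp} D. Kane, S. Karmalkar, and E. Price, ``Robust polynomial regression up to the information theoretic limit,'' in \emph{Proc. FOCS}, 2017.
\bibitem{bfll} A. Bouland, B. Fefferman, Z. Landau, and Y. Liu, ``Noise and the frontier of quantum supremacy,'' in \emph{Proc. FOCS}, 2021.
\bibitem{siegel} A. F. Siegel, ``Robust regression using repeated medians,'' \emph{Biometrika}, 1982.
\bibitem{donoho} D. L. Donoho, ``Superresolution via sparsity constraints,'' \emph{SIAM J. Math. Anal.}, 1992.
\bibitem{dn} L. Demanet and N. Nguyen, ``The recoverability limit for superresolution via sparsity,'' arXiv:1502.01385.
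\bibitem{mc} V. I. Morgenshtern and E. J. Cand\`es, ``Super-resolution of positive sources: The discrete setup,'' \emph{SIAM J. Imaging Sci.}, 2016.
\bibitem{kdb} R. Katz, N. Diab, and D. Batenkov, ``On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents,'' \emph{Appl. Comput. Harmon. Anal.}, 2024.
\bibitem{pop} T. Popoviciu, ``Sur quelques propri\'et\'es des fonctions d'une ou de deux variables r\'eelles,'' \emph{Mathematica (Cluj)}, 1934.
\bibitem{fr} G.-L. Feng and T. R. N. Rao, ``Decoding algebraic-geometric codes up to the designed minimum distance,'' \emph{IEEE Trans. Inf. Theory}, 1993.
\bibitem{megiddo} N. Megiddo, ``Combinatorial optimization with rational objective functions,'' \emph{Math. Oper. Res.}, 1979.
\bibitem{gv} V. Guruswami and A. Vardy, ``Maximum-likelihood decoding of Reed--Solomon codes is NP-hard,'' \emph{IEEE Trans. Inf. Theory}, 2005.
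\bibitem{gj} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\end{document}
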